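# Counting Ties: A Short Proof That Loss-Based Rules Fail the Axioms for AI Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions for AI alignment are commonly learned by minimizing a loss over pairwise comparisons. Ge et al. (2024) proved that, for linear rewards, this procedure fails Pareto optimality and pairwise majority consistency whenever the loss is not minimized at zero and is either convex and nondecreasing or strictly convex. We give a short, elementary proof. On an explicit instance with four candidates, respecting the one unanimous comparison costs essentially as much as tying three pairs of candidates, whereas overturning it requires only two ties. The argument takes no derivatives and never locates an optimal reward function. It covers every nonnegative convex loss that is not minimized at zero.

## 1 Introduction

In *reinforcement learning from human feedback* (RLHF), people compare outputs of an AI model, and a reward function is fitted to their answers. The usual choice is maximum likelihood estimation in the *Bradley-Terry-Luce (BTL)* model [1], which amounts to minimizing a convex loss. When people disagree, this fitting step acts as a voting rule, and it can be tested against the axioms of social choice theory.

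Ge, Halpern, Micha, Procaccia, Shapira, Vorobeychik and Wu [2] carry out this test for rewards that are linear in known features. Their main theorem [2, Theorem 3.1] says that a broad family of loss-based rules, BTL among them, can overturn a comparison on which all voters agree. Its proof requires a delicate analysis of where the loss is minimized. We ask: *Can the failure be established without studying the optimal reward functions at all?*

### 1.1 Our Approach

We compare values of the loss. Four candidates $a,b,c',c$ form six pairs. Our voters all prefer $c'$ to its near-copy $c$, and they split in a fixed ratio on the other five pairs. The ratio is chosen so that tying a disputed pair costs more than separating it by the best possible margin.

A reward function can put $\{a,b\}$ above $\{c',c\}$ by about that margin, which leaves *two* pairs tied or nearly tied. We place $c'$ so that ranking it above $c$ prevents $b$ from rising appreciably above either of them. Each of the *three* pairs within $\{b,c',c\}$ then costs at least as much as a tie, up to a vanishing error. Two ties are cheaper than three, so the rule overturns the unanimous comparison.

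### 1.2 Our Results

In Section 3 we prove the theorem of Ge et al. in full: for both axioms, for nonsmooth and nonmonotone losses, and under arbitrary tie-breaking. Their two classes of losses are handled by one argument, which shows that convexity is enough. The only facts we take from convex analysis are that a convex function on $\mathbb R$ is continuous and that it is monotone on each side of a minimizer.

### 1.3 Related Work

The original proof [2] uses three candidates and a near-copy of each. It bounds the minimizers of the three-candidate problem through one-sided derivatives, tuning the size of the majority to lie between two ratios of such derivatives. It then passes to six candidates using Berge's maximum theorem. This takes four lemmas, separate arguments for nondecreasing and strictly convex losses, and a second instance for losses that fall below $\ell(0)$ to the right of zero. We borrow from it the two opposed groups of voters, the pairwise cost $g$, and the use of near-copies for the unanimous pair.

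The closest work is that of Hollender and Kraiczy [4]. They observe that one near-copy, and hence four candidates, suffices, and that disagreement among voters implicitly bounds the parameters. The two rankings we use are those of the degree-one case of their Theorem 1. That theorem covers polynomial rewards, but it assumes a strictly convex, differentiable loss with $\ell'(0)>0$, which excludes hinge loss, for example. Its proof shows that a limiting problem has a unique, strictly ordered solution, positions the candidates according to that solution, and applies Berge's theorem. They also give a short single-voter example for BTL, but it constrains the parameter vector to unit length and so concerns a different rule.

Our contribution is the placement of the candidates and the count of ties. Together they remove both the analysis of the minimizers and the proof that the minimizers are stable under perturbation.

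More broadly, Halpern et al. [3] survey this area and explain the failure informally, and Nasipuri et al. [6] study how far rewards must depart from linearity to satisfy the axioms. A related phenomenon in classification was found by Long and Servedio [5], who show that label noise defeats boosting with convex potentials.

## 2 The Linear Social Choice Model

We use the model of [2]. There is a finite set $C$ of *candidates* with distinct feature vectors $\mathbf x_c\in\mathbb R^d$. A parameter vector $\theta\in\mathbb R^d$ gives candidate $c$ the reward $r_\theta(c)=\langle\theta,\mathbf x_c\rangle$. For candidates $a,b$ and a ranking $\sigma$ of $C$, write
$$R^{a\succ b}=\{\theta: r_\theta(a)\ge r_\theta(b)\},\qquad R^\sigma=\bigcap_{a\succ_\sigma b}R^{a\succ b}.$$
The ranking $\sigma$ is *feasible* if some $\theta\in R^\sigma$ gives all candidates different rewards.

A *profile* consists of one feasible ranking for each of $n$ voters, and $n_{a\succ b}$ counts the voters who place $a$ above $b$. A *linear rank aggregation rule* assigns a feasible ranking to each profile. The two axioms are as follows.

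**Definition 2.1 (Pareto Optimality).** A rule satisfies *Pareto optimality (PO)* if its output places $a$ above $b$ whenever $n_{a\succ b}=n$.

**Definition 2.2 (Pairwise Majority Consistency).** A *PMC ranking* is a ranking that places $a$ above $b$ exactly when $n_{a\succ b}>n/2$. A rule satisfies *pairwise majority consistency (PMC)* if it outputs this ranking whenever it exists and is feasible.

## 3 Loss-Based Rules

Given a loss function $\ell:\mathbb R\to[0,\infty)$ and a profile, the total loss of $\theta$ is
$$\mathcal L(\theta)=\sum_{a\ne b\in C}n_{a\succ b}\,\ell\big(r_\theta(b)-r_\theta(a)\big).$$
BTL corresponds to $\ell(x)=\ln(1+e^x)$. As in [2], a rule *minimizes $\ell$* if, on every profile, its output $\sigma$ satisfies
$$\inf_{\theta\in R^\sigma}\mathcal L(\theta)=\inf_{\theta\in\mathbb R^d}\mathcal L(\theta).\tag{1}$$

The following statement contains [2, Theorem 3.1], which additionally assumes that $\ell$ is nondecreasing or strictly convex.

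**Theorem 3.1.** *Let $\ell:\mathbb R\to[0,\infty)$ be convex with $\inf_x\ell(x)<\ell(0)$. There are four candidates in $\mathbb R^2$ and a profile on which every linear rank aggregation rule that minimizes $\ell$ violates both PO and PMC.*

*Proof.* **The voters.** Fix $x$ with $\ell(x)<\ell(0)$, and an integer $N\ge2$ large enough that
$$N\ell(x)+\ell(-x)<(N+1)\ell(0).$$
Split $n=N+1$ voters into groups of sizes $p$ and $q$, where $(p,q)=(N,1)$ if $x<0$ and $(p,q)=(1,N)$ if $x>0$. The convex function
$$g(y)=p\,\ell(-y)+q\,\ell(y)$$
then satisfies $g(|x|)<g(0)=n\ell(0)$.

Convexity gives $\ell(-kx)\ge\ell(0)+k(\ell(0)-\ell(x))$ for all real $k\ge0$. Hence $g(y)\ge\ell(-y)+\ell(y)\to\infty$ as $|y|\to\infty$, and $g$ attains its minimum at some point $u$. It is nonincreasing to the left of $u$ and nondecreasing to the right, so $g(|x|)<g(0)$ implies
$$u>0\qquad\text{and}\qquad g(u)<g(0).$$
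Fix also $B>0$ such that $g(y)>6g(0)$ whenever $|y|>B$.

**The candidates.** For $0<\varepsilon<\min\{1/2,\,u/B\}$, let
$$\mathbf x_a=(0,1),\qquad \mathbf x_b=(1,0),\qquad \mathbf x_{c'}=(-\varepsilon,\varepsilon^2),\qquad \mathbf x_c=(0,0).$$
The two groups submit the rankings below. The last two columns show that both are feasible.

| Voters | Ranking | Induced by | Rewards of $a,b,c',c$ |
|---|---|---|---|
| $p$ | $a\succ b\succ c'\succ c$ | $(\varepsilon^2,1)$ | $1,\ \varepsilon^2,\ \varepsilon^2-\varepsilon^3,\ 0$ |
| $q$ | $c'\succ c\succ b\succ a$ | $(-1,-2)$ | $-2,\ -1,\ \varepsilon-2\varepsilon^2,\ 0$ |

Every voter prefers $c'$ to $c$, and the larger group's ranking is a feasible PMC ranking. Each axiom therefore requires the output to place $c'$ above $c$.

The vector $\theta=(s,t)$ gives $a,b,c',c$ the rewards $t,s,z,0$, where $z=\varepsilon(\varepsilon t-s)$. Since the groups disagree on every pair except $\{c',c\}$,
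$$\mathcal L(s,t)=\underbrace{g(t-s)+g(t-z)+g(t)}_{\text{pairs containing }a}+\underbrace{g(s-z)+g(s)+n\ell(-z)}_{\text{pairs within }\{b,c',c\}}.\tag{2}$$

**Two ties are achievable.** At $s=t=u$, we have $z\to0$ as $\varepsilon\to0$. By continuity,
$$\mathcal L(u,u)\ \longrightarrow\ 4g(u)+2g(0).\tag{3}$$

**Placing $c'$ above $c$ costs three ties.** The half-plane $R^{c'\succ c}=\{z\ge0\}$ contains the origin, whose loss is $6g(0)$. To bound the infimum of $\mathcal L$ over this half-plane, we need only consider points with loss at most $6g(0)$. All terms of (2) are nonnegative, so such a point has $|s|,|t|\le B$. Together with $z\ge0$, this gives
$$0\le z\le2\varepsilon B\qquad\text{and}\qquad s-z\le s\le\varepsilon t\le\varepsilon B<u.$$
Thus $g(s-z)$ and $g(s)$ are both at least $g(\varepsilon B)$, while each pair containing $a$ costs at least $g(u)$. Consequently,
$$\inf_{\theta\in R^{c'\succ c}}\mathcal L(\theta)\ \ge\ 3g(u)+2g(\varepsilon B)+n\min_{0\le y\le2\varepsilon B}\ell(-y)\ \longrightarrow\ 3g(u)+3g(0)\tag{4}$$
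as $\varepsilon\to0$, again by continuity.

The limit in (4) exceeds the limit in (3) by $g(0)-g(u)>0$. So for all sufficiently small $\varepsilon$,
$$\inf_{\theta\in R^{c'\succ c}}\mathcal L(\theta)>\mathcal L(u,u).$$
Any ranking $\sigma$ with $c'\succ_\sigma c$ has $R^\sigma\subseteq R^{c'\succ c}$ and therefore fails (1). Every rule minimizing $\ell$ thus places $c$ above $c'$, violating both PO and PMC. ∎

## 4 Discussion

We close with three remarks, none of which is needed for the proof.

First, the hypothesis $\inf_x\ell(x)<\ell(0)$ cannot be dropped. As Ge et al. note, without it $\theta=0$ is optimal, so every rule satisfies (1). This includes their rule that satisfies both PO and PMC [2, Section 4]. Theorem 3.1 therefore identifies exactly which nonnegative convex losses force a violation.

Second, the proof readily gives numerical instances. For BTL, take three voters with $(p,q)=(2,1)$. Then $u=\ln2$, $g(u)=\ln(27/4)$ and $g(0)=\ln8$, and $B=13$ works because $g(y)\ge|y|$. At $\varepsilon=10^{-3}$, the lower bound in (4) exceeds $11.9$, whereas $\mathcal L(u,u)<11.81$.

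Finally, the count of ties also applies to many nonconvex losses. Suppose that $\ell\ge0$ is continuous, nondecreasing and unbounded, with $\lambda:=\inf_x\ell(x)<\ell(0)$. Choose $u>0$ with $4\ell(-u)<3\lambda+\ell(0)$, and use the same instance with $(p,q)=(N,1)$. The bound $B$ exists because $\ell(y)\to\infty$ as $y\to\infty$, and the estimates on $s$ and $z$ are unchanged. Monotonicity of $\ell$ now gives
$$\inf_{\theta\in R^{c'\succ c}}\mathcal L(\theta)\ \ge\ 3N\lambda+3N\ell(-2\varepsilon B)\ \longrightarrow\ N\big(3\lambda+3\ell(0)\big).$$
The limit in (3) equals $N\big(4\ell(-u)+2\ell(0)\big)+4\ell(u)+2\ell(0)$, which is strictly smaller once $N$ is large. Fixing such an $N$ and then taking $\varepsilon$ small shows that rules minimizing these losses also fail both axioms.
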